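# Exact Regret Exponents of Thompson Sampling for Multi-Armed Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy (MAB-CS), a learner seeks the cheapest arm whose mean reward is at least a given fraction of the unknown best mean. In simulations, Thompson sampling for this problem (TS-CS) is excellent on some instances and erratic on others. We ask how its regret grows on a fixed instance, and determine the almost sure growth exponent for every generic Gaussian or Bernoulli instance. The regret can be a fractional power of the horizon $T$. The exponent is then the fraction of an instance-dependent sample lower bound that TS-CS fails to collect. With Beta posteriors the regret can also be linear. For Gaussian rewards, we characterize the instances with logarithmic expected regret and find the exact expected exponent on a class that contains all generic three-armed instances. With a correctly specified Gaussian prior and at least three arms, the Bayesian cost regret is $\Theta(T/\sqrt{\log T})$. Finally, we show that no horizon-free choice of calibrated scores repairs the algorithm.

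## 1 Introduction

A multi-armed bandit policy learns about an arm only by sampling it. When the goal is to maximize reward, this restriction is mild, because an arm is worth learning about exactly when it might be worth playing. Thompson sampling relies on this coincidence: it draws a plausible instance and plays that instance's optimal arm. In cost-sensitive applications the coincidence breaks down. An expensive service may set the quality standard for cheaper ones although nobody would choose to buy it.

**Cost-subsidy framework:** In MAB-CS, introduced by Sinha et al. [3], each arm has a known cost and an unknown mean $\mu_i$. Given a subsidy factor $\alpha\in(0,1)$, an arm is feasible if $\mu_i\ge(1-\alpha)\mu^*$, where $\mu^*=\max_j\mu_j$. The optimal arm $a^*$ is the cheapest feasible arm. Juneja, Joe-Wong and Yağan [1, 2] proved instance-dependent lower bounds and gave elimination algorithms, PE-CS and COF, with logarithmic regret.

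**Gaps and challenges in prior work:** Sinha et al. showed that for each horizon there is an instance on which TS-CS has linear regret. That instance may depend on the horizon, so the result leaves the behaviour on a fixed instance undetermined. In the experiments of [1], TS-CS beats COF for some values of $\alpha$. For other values, a subset of runs produces a trend that looks linear. To our knowledge, no result identifies the instances on which TS-CS fails or the rate at which it fails.

**Our contributions** are organized as follows. Section 2 proves a lower bound for a broad class of policies that play the cheapest arm that looks feasible. Section 3 gives the almost sure, expected and Bayesian regret of TS-CS. Section 4 evaluates the formulas on small instances. Sections 5 and 6 discuss related work and open cases. Complete proofs are in the appendices.

## 2 Theoretical Framework and Lower Bounds

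**Cost and quality regret:** There are $K\ge2$ arms with costs $c_1<\dots<c_K$. Rewards are either Gaussian with unit variance and positive means, or Bernoulli with means in $(0,1)$. Put $\beta=1-\alpha$. Let $k_t$ be the arm played in round $t$, and let $n_i(t)$ count the samples of arm $i$ before round $t$. Define

$$R^C_T=\sum_{t\le T}(c_{k_t}-c_{a^*})^+,\qquad R^Q_T=\sum_{t\le T}(\beta\mu^*-\mu_{k_t})^+,\qquad R_T=R^C_T+R^Q_T .$$

The expectations of the first two are the cost and quality regret of [1]. As in [1], arms before $a^*$ are *cheap* and arms after it are *expensive*. The best cheap arm is denoted $\dagger$, and $\mathcal A^\dagger=\{k:\beta\mu_k>\mu_\dagger\}$ is the set of arms that witness its infeasibility.

Take Gaussian rewards and $d(x,y)=(x-y)^2/2$. Theorems 2.3 and 2.5 of [1] say that every consistent policy satisfies

$$\liminf_{T\to\infty}\frac{d(\mu_k,\mu_{a^*}/\beta)\,\mathbb E n_k(T)}{\log T}\ge1\quad(k>a^*),\qquad \liminf_{T\to\infty}\sum_{k\in\mathcal A^\dagger}\frac{d(\mu_k,\mu_\dagger/\beta)\,\mathbb E n_k(T)}{\log T}\ge1. \tag{1}$$

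**Plug-in policies:** After sampling each arm once, a *plug-in policy* forms real scores $\theta_1(t),\dots,\theta_K(t)$ and plays

$$k_t=\min\{i:\theta_i(t)\ge y_t\},\qquad y_t=g\big(\max_j\theta_j(t)\big),\qquad g(x)=\min\{x,\beta x\}. \tag{2}$$

The minimum in $g$ only serves to define the rule when all scores are negative. The scores may be randomized and may depend on the whole history, but not on the horizon.

**Definition 2.1 (Calibrated scores).** A plug-in policy is *calibrated* if for every $\varepsilon>0$ there is a constant $C$ with the following property. On every Gaussian instance with means in $(0,1]$, almost surely, only finitely many pairs $(i,t)$ satisfy both $n_i(t)\ge C\log t$ and $|\theta_i(t)-\mu_i|>\varepsilon$.

Gaussian posterior samples with any fixed variance inflation are calibrated. So are upper and lower confidence bounds of width $\sqrt{c\log t/n_i(t)}$, for any constant $c$.

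**Theorem 2.2 (Lower bound for plug-in policies).** *Let $K\ge3$. For every calibrated plug-in policy and every $\gamma<1$, there is a fixed Gaussian instance, with no mean on the feasibility threshold, on which $\limsup_T \mathbb E R_T/T^\gamma=\infty$.*

**Proof sketch for Theorem 2.2:** Let arm $K-1$ be comfortably feasible and let arm $K$ be best. Once both have $C\log t$ samples, rule (2) stops playing arm $K$. The constant $C$ does not depend on the distance $\Delta$ between arm 1 and the threshold. Deciding whether arm 1 is feasible, however, takes order $\Delta^{-2}\log t$ samples of arm $K$.

**Takeaways from lower bounds:** The bounds (1) prescribe samples of an arm according to the comparisons that it must settle. Rule (2) supplies samples according to the best cheaper arm. For TS-CS, we can compute the resulting shortfall exactly.

## 3 Thompson Sampling with Cost Subsidy

TS-CS [3] is the plug-in policy with independent posterior samples as scores. An arm with $n$ samples and empirical mean $\hat\mu$ has the following score law.

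| Rewards | Score law | Divergence $d(x,y)$ |
|---|---|---|
| Gaussian | $N(\hat\mu,v/n)$ | $(x-y)^2/(2v)$ |
| Bernoulli | $\mathrm{Beta}(1+n\hat\mu,\,1+n-n\hat\mu)$ | Bernoulli KL divergence |

The standard Gaussian algorithm has $v=1$. An instance is *generic* if its means are distinct, $\mu_i\ne\beta\mu_j$ for all $i,j$, and, for Bernoulli rewards, $\mu_i\neq\beta$ for all $i$. Write

$$M_i=\max_{j\le i}\mu_j,\qquad M_0=0,\qquad M=M_{K-1}.$$

**Definition 3.1 (Upgrades and lone witnesses).** Arm $i$ is an *upgrade* if $a^*<i<K$ and $\mu_i>M_{i-1}$. The cheapest upgrade, if there is one, is denoted $r$. The instance has a *lone witness* if $1<a^*<K$ and $\mu_\dagger>\beta M$, so that $\mathcal A^\dagger=\{K\}$.

**Almost sure regret:** For Bernoulli rewards, suppose first that $M<\beta$. If $a^*<K$, set $x_K=1/d(\mu_K,M/\beta)$. For $i=K-1,\dots,a^*+1$, set

$$\rho_i=\min_{k>i}x_k\,d(\mu_k,M_{i-1}/\beta),\qquad 
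x_i=\begin{cases}\infty&\text{if $i$ is an upgrade,}\\[2pt] \max\Big\{\dfrac1{d(\mu_i,M_{i-1}/\beta)},\ \dfrac{1-\rho_i}{d(\mu_i,M_{i-1})}\Big\}&\text{otherwise.}\end{cases}\tag{3}$$

If there is a lone witness, also set $\sigma=x_K\,d(\mu_K,\mu_\dagger/\beta)$.

**Theorem 3.2 (Almost sure exponents).** *Consider a generic instance that is Gaussian with any $v>0$, or Bernoulli with $M<\beta$. The following hold almost surely.*

*(a) Every upgrade has $0<\rho_i<1$ and $n_i(T)=T^{1-\rho_i+o(1)}$. Every other expensive arm has $n_i(T)/\log T\to x_i$.*

*(b) If there is an upgrade, then $R^C_T=T^{1-\rho_r+o(1)}$. Otherwise $R^C_T=O(\log T)$.*

*(c) If there is a lone witness and $\sigma\le1$, then $R^Q_T=T^{1-\sigma+o(1)}$. Otherwise $R^Q_T=O(\log T)$.*

**Proof sketch for Theorem 3.2:** Arm $K$ is sampled when its score exceeds $M/\beta$, so its posterior narrows until this event has probability about $1/t$. A score above the lower level $\mu_{a^*}/\beta$ already disqualifies $a^*$. Scores between the two levels send the play to an upgrade and leave the posterior of arm $K$ unchanged. The error therefore recurs polynomially often. Low scores of a lone witness send the play to a cheap arm in the same way. Recursion (3) accounts for all expensive arms at once.

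Beta scores never exceed 1, so an arm with mean above $\beta$ eventually passes every test. This gives a different behaviour.

**Theorem 3.3 (The remaining Bernoulli instances).** *Consider a generic Bernoulli instance with $M>\beta$, and let $b$ be the cheapest arm with $\mu_b>\beta$. Almost surely, the arms after $b$ are sampled finitely often. If $M_{b-1}>\beta\mu_b$, then $R_T/T$ converges almost surely to a strictly positive random limit. Otherwise $R_T=O(\log T)$ almost surely.*

**Expected regret:** Rare runs can dominate the expectation. The relevant function is

$$\psi(A,B)=\frac{2AB}{A^2+B^2}.$$

**Theorem 3.4 (Expected exponents).** *Consider a generic Gaussian instance and $v=1$.*

*(a) $\mathbb ER_T=O(T^\gamma)$ for some $\gamma<1$.*

*(b) If there is no upgrade, then $\mathbb ER^C_T=O(\log T)$. Otherwise, with $\psi_k=\psi(M_{k-1}-\beta\mu_k,\ M_{k-1}-\mu_{a^*})$,*

$$T^{\psi_K-o(1)}\le\mathbb ER^C_T\le T^{\max_{k>r}\psi_k+o(1)}.$$

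*The exponents agree if $\mu_K=\max_{k>r}\mu_k$. In particular, they agree if $K=3$ or if the most expensive arm is best.*

*(c) If there is a lone witness, then $\mathbb ER^Q_T=T^{\psi(M-\beta\mu_K,\ M-\mu_\dagger)+o(1)}$.*

*(d) $\mathbb ER_T=O(\log T)$ if and only if there is neither an upgrade nor a lone witness.*

**Bayesian regret:** Now draw the means independently from $N(m_0,1)$, and run (2) from the first round with the exact posterior. Since means may be negative here, the true feasibility threshold is $g(\mu^*)$.

**Theorem 3.5 (Bayesian cost regret).** *For every $K\ge3$, $\alpha\in(0,1)$ and $m_0\in\mathbb R$, the cost regret averaged over the prior is $\Theta(T/\sqrt{\log T})$.*

**Comparison with lower bounds:** Since $M_{r-1}=\mu_{a^*}$, the number $\rho_r$ is the smallest fraction of the first requirement in (1) that TS-CS meets among the arms after $r$. Likewise, $\sigma$ is the fraction of the joint requirement that it meets. The almost sure exponents are exactly the missing fractions. They do not depend on $v$, so inflating the posterior variance does not change them. Without upgrades, (3) gives $x_k=1/d(\mu_k,\mu_{a^*}/\beta)$, which for $v=1$ is the constant in (1).

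**Bounds compared to prior work:** The negative result of [3] allows the instance to change with $T$. Theorem 3.4(a) shows that no fixed generic Gaussian instance produces linear regret, while Theorem 3.3 gives an open set of Bernoulli instances that do. Polynomial regret also needs no special construction. It occurs on every generic Gaussian instance in which quality increases with price and at least two arms cost more than $a^*$.

## 4 Worked Instances

The entries below are evaluated from the theorems; they are not simulations. Rewards are Gaussian, $\alpha=1/4$ and $v=1$. We omit $o(1)$ terms in exponents.

| Means in cost order | $a^*$ | Obstruction | $R_T$ almost surely | $\mathbb ER_T$ |
|---|---|---|---|---|
| $(0.65,0.75)$ | 1 | none | $O(\log T)$ | $O(\log T)$ |
| $(0.65,0.75,0.20)$ | 1 | upgrade | $T^{11/36}$ | $T^{12/37}$ |
| $(0.65,0.75,0.80)$ | 1 | upgrade | $T^{8/9}$ | $T^{12/13}$ |
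| $(0.55,0.70,0.80)$ | 2 | lone witness | $T^{3/4}$ | $T^{12/13}$ |
| $(0.50,0.65,0.80)$ | 2 | lone witness | $O(\log T)$ | $T^{3/5}$ |

The first two rows show that adding an arm that is both the worst and the most expensive turns logarithmic regret into polynomial regret. The added arm is itself sampled only $O(\log T)$ times. The last row shows how rare runs can dominate the mean, which agrees qualitatively with the outliers reported in [1].

For a Bernoulli example, take the ablation instance $\nu_1$ of [1], where $\beta=0.2$, $\mu_1=0.15$ and $\mu_2=0.24$. Here $b=2$ and $M_1>\beta\mu_2$, so TS-CS has linear regret almost surely.

## 5 Related Work

**Typical behaviour of Thompson sampling:** Fan and Glynn [5], Boone [7] and Han [8] establish logarithmic growth of sub-optimal sample counts in ordinary bandits. Wang [9] obtains almost sure logarithmic regret for a structured variant. In ordinary bandits each sub-optimal arm effectively competes with the best arm alone. In (3) the counts are coupled, and logarithmic and polynomial scales coexist. Lemma A.6 adapts the odds-ratio argument of Agrawal and Goyal [4].

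**Polynomial regret:** Polynomial expected regret can result from an unsuitable prior [10] or a misspecified reward model [6]. Our Lemma A.2 follows the change-of-measure method of Fan and Glynn [6]. In our setting the model is correct, and polynomial regret also occurs on almost every run.

**Informative actions:** Thompson sampling and optimism are known to neglect actions that are informative but unlikely to be optimal [11, 12]. Our results measure this effect exactly in a problem with independent arms. Satisficing Thompson sampling [13] also plays the first acceptable arm of a posterior draw. It is evaluated by reward alone, so playing an upgrade is not an error there.

## 6 Conclusions and Future Work

We classified the almost sure regret of TS-CS on generic Gaussian and Bernoulli instances. For Gaussian rewards, we also characterized logarithmic expected regret and found the order of the Bayesian cost regret. Theorem 2.2 traces the failure to the plug-in rule, which supports designs such as COF that sample the comparison arms directly.

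For $K\ge4$, we have not determined the exact expected exponents outside the cases in Theorem 3.4. Expected exponents for Bernoulli rewards with $M<\beta$ remain open, as does a version of Theorem 2.2 for scores that use the horizon.

## A Mathematical Preliminaries

Draw all rewards in advance. Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$, and let $\Pi_{i,n}$ be the corresponding score law.

The expectation $\mathbb E_0$ conditions on the means and all rewards. The probability $\mathbb P_t$ conditions in addition on the scores before round $t$. Under $\mathbb P_t$, the TS-CS scores $\theta_i=\theta_i(t)$ are independent with laws $\Pi_{i,n_i(t)}$.

"Eventually" means almost surely for all large $t$. The $K$ initial rounds contribute only constants and are omitted from counts of events. We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail.

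**Lemma A.1 (Counting).** *(i) Let $E_t$ be an event determined by the end of round $t$. Almost surely, if $\sum_t\mathbb P_t(E_t)<\infty$ then finitely many $E_t$ occur, and otherwise $\sum_{t\le T}\mathbf 1_{E_t}\sim\sum_{t\le T}\mathbb P_t(E_t)$.*

*(ii) Let $x>0$ and $\eta\in(0,1)$. Suppose that eventually $n_i(t)\le x\log t$ implies $\mathbb P_t(k_t=i)\ge t^{\eta-1}$. Then $\liminf_t n_i(t)/\log t\ge x$ almost surely.*

*Proof.* Part (i) is Lévy's extension of the Borel–Cantelli lemma [14, Theorem 12.15]. For (ii), suppose that $n_i(T)\le x'\log T$ for some $x'<x$ and arbitrarily large $T$. The hypothesis then applies throughout $[T/2,T)$, so $\sum_{t<T}\mathbb P_t(k_t=i)\ge T^\eta/3$. This contradicts (i). ∎

**Lemma A.2 (Change of measure).** *Let Gaussian instances $\mu,\mu'$ differ only in arm $K$. Suppose that under $\mu'$ a policy almost surely satisfies $\limsup_T n_K(T)/\log T\le x$ and $n_j(T)\ge T^{\gamma-o(1)}$. Then*

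$$\mathbb E_\mu n_j(T)\ge T^{\gamma-x(\mu_K-\mu_K')^2/2-o(1)}.$$

*Proof.* Let $\Lambda_T$ be the log-likelihood ratio of $\mu'$ to $\mu$ for the observations before round $T$. Under $\mu'$, it is the sum of the first $n_K(T)$ terms of an i.i.d. sequence with mean $I=(\mu_K-\mu'_K)^2/2$. The strong law gives $\limsup_T\Lambda_T/\log T\le xI$. Now use $\mathbb E_\mu n_j(T)=\mathbb E_{\mu'}[n_j(T)e^{-\Lambda_T}]$ and Fatou's lemma. ∎

**Lemma A.3 (Posterior tails).** *Almost surely, for every arm $i$ and every nondegenerate interval $J$ in the range of the scores,*

$$-n^{-1}\log\Pi_{i,n}(J)\to\inf_{z\in J}d(\mu_i,z).$$

*Proof.* The density at $z$ is $e^{-nd(\hat\mu_{i,n},z)}$ times a normalizing factor. This factor is $\sqrt{n/(2\pi v)}$ in the Gaussian case and lies in $[1,n+1]$ in the Beta case. Since $\hat\mu_{i,n}\to\mu_i$, Laplace's method gives the claim. ∎

**Definition A.4.** Round $t$ is an *$\varepsilon$-overestimate* if $\theta_{k_t}>\mu_{k_t}+\varepsilon$. It is an *$\varepsilon$-skip of arm $j$* if $k_t>j$ and $y_t\le\mu_j-\varepsilon$.

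**Lemma A.5 (Overestimates).** *Almost surely, there are $O(\log T)$ $\varepsilon$-overestimates up to round $T$. For Gaussian scores with $v=1$, the $\mathbb E_0$-expected number in which arm $i$ is played is at most*

$$W_i=1+8\varepsilon^{-2}\log T+\#\{n:\hat\mu_{i,n}>\mu_i+\varepsilon/2\}.$$

*The sum $W=\sum_iW_i$ satisfies $\mathbb EW=O(\log T)$ and $\mathbb P(W>\log^2T)=O(1/T)$.*

*Proof.* By Lemma A.3, for large $C$, eventually $n_i(t)\ge C\log t$ implies $\mathbb P_t(\theta_i>\mu_i+\varepsilon)\le t^{-2}$. Lemma A.1 gives the first claim.

For the second, each value $n$ of $n_i(t)$ occurs in at most one play of arm $i$. If $n>8\varepsilon^{-2}\log T$ and $\hat\mu_{i,n}\le\mu_i+\varepsilon/2$, then $\Pi_{i,n}((\mu_i+\varepsilon,\infty))\le1/T$. Finally, the count in $W_i$ exceeds $N$ with probability at most $\sum_{n>N}e^{-n\varepsilon^2/8}$. ∎

**Lemma A.6 (Skips).** *Let $p_n=\Pi_{j,n}([\mu_j-\varepsilon,\infty))$ and $G_j=\sum_{n\ge1}(1-p_n)/p_n$. The $\mathbb E_0$-expected total number of $\varepsilon$-skips of $j$ is at most $G_j$, which is finite almost surely. For Gaussian scores with $v=1$, $\mathbb EG_j<\infty$.*

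*Proof.* Put $s=\mu_j-\varepsilon$ and $y'=g(\max_{i\ne j}\theta_i)$. The event $D_t=\{\max_{i<j}\theta_i<y'\le s\}$ does not involve $\theta_j$. In a skip, arm $j$ does not have the largest score, so $y_t=y'$. Hence a skip implies $D_t\cap\{\theta_j<s\}$.

On $D_t\cap\{\theta_j\ge s\}$ we have $y'\le y_t\le\theta_j$, so $k_t=j$. With $p=p_{n_j(t)}$, this gives

$$\mathbb P_t(\text{skip of }j)\le(1-p)\,\mathbb P_t(D_t)\le\frac{1-p}{p}\,\mathbb P_t(k_t=j).$$

Summing over $t$ gives the bound $G_j$. It is finite by Lemma A.3.

For $v=1$, write $p_n=\bar\Phi(Z-\delta)$ with $Z$ standard normal and $\delta=\varepsilon\sqrt n$. The ratio $\Phi(y)/\bar\Phi(y)$ is at most $2\Phi(y)$ for $y\le0$, and at most $(1+y)/\varphi(y)$ for $y>0$. Integrating against $\varphi(y+\delta)$ gives

$$\mathbb E\frac{1-p_n}{p_n}\le2e^{-\delta^2/4}+(\delta^{-1}+\delta^{-2})e^{-\delta^2/2},$$

which is summable in $n$. ∎

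**Lemma A.7 (Infinite sampling).** *Arm $i$ is sampled infinitely often almost surely if rewards are Gaussian, or if they are Bernoulli and $M_{i-1}<\beta$.*

*Proof.* Each score law either converges to the point mass at the true mean, or is eventually constant with a positive density. Suppose that arm $i$ is sampled finitely often. For small $\varepsilon$, the event

$$\theta_j<\mu_j+\varepsilon\ \ (j\ne i),\qquad\theta_i>\max\{(M_{i-1}+\varepsilon)/\beta,\ \mu^*+\varepsilon\}$$

then has $\mathbb P_t$-probability bounded away from zero. It forces $k_t=i$, which contradicts Lemma A.1. ∎

## B Lower Bound Proof

*Proof of Theorem 2.2.* Put $h=(1+\beta)/2$. Choose $\varepsilon>0$ with $\beta(1+\varepsilon)<h-\varepsilon$, and let $C$ be its calibration constant. Then choose $\Delta>0$ with $1-2\Delta>h$ and $2C\Delta^2<1-\gamma$.

Define $\mu'$ by $\mu'_1=\beta(1-\Delta)$, $\mu'_{K-1}=h$, $\mu'_K=1$, and $\mu'_j=\beta/4$ for all other $j$. Its optimal arm is $K-1$. Obtain $\mu$ by lowering the last mean to $1-2\Delta$. Its optimal arm is $1$.

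If $\mathbb E_{\mu'}R_T$ is not $O(T^\gamma)$, we are done. Otherwise Markov's inequality gives

$$\mathbb P_{\mu'}\big(n_{K-1}(2^j)<2^{j-1}\big)=O(2^{-j(1-\gamma)}).$$

So eventually $n_{K-1}(t)\ge t/4$. By calibration, eventually $n_K(t)\ge C\log t$ implies $\theta_{K-1}\ge h-\varepsilon>g(\theta_K)$, and then arm $K$ is not played. Thus $\limsup_t n_K(t)/\log t\le C$ almost surely under $\mu'$.

Lemma A.2 gives $\mathbb E_\mu n_{K-1}(T)\ge T^{1-2C\Delta^2-o(1)}$. Arm $K-1$ is expensive under $\mu$, so $\mathbb E_\mu R_T/T^\gamma\to\infty$. ∎

## C Analysis for TS-CS

Throughout, $\varepsilon>0$ is small enough for the instance at hand, and $o_\varepsilon$ denotes a deterministic positive quantity that tends to zero with $\varepsilon$. A score is *typical* if it is within $\varepsilon$ of its arm's mean.

Under the assumptions of Theorem 3.2, every arm is sampled infinitely often by Lemma A.7. So all scores are typical with $\mathbb P_t$-probability tending to one. By genericity, typical scores select $a^*$. Hence $n_{a^*}(t)/t\to1$ almost surely.

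### C.1 Samples of Expensive Arms

*Proof of Theorem 3.2(a) and (b).* Fix $i>a^*$ and put $m=M_{i-1}$. Since $m\ge\mu_{a^*}>\beta\mu^*$, the level $m/\beta$ exceeds every mean. For $i<K$ this gives $\rho_i>0$. For an upgrade we have $m<M$, so the choice $k=K$ in (3) gives $\rho_i<1$.

We use backward induction on $i$. The induction hypothesis gives $n_k(t)/\log t\to x_k\in(0,\infty]$ for all $k>i$. When $i=K$, omit all terms involving $\rho_i$.

*Upper bound.* Let $U_t=\{\max_{k>i}\theta_k>(m-\varepsilon)/\beta\}$. By Lemma A.3, eventually $\mathbb P_t(U_t)\le t^{-\rho_i+o_\varepsilon}$.

Apply Lemma A.6 to the arm with mean $m$. All but finitely many plays of arm $i$ have $y_t>m-\varepsilon$. The arm with the largest score is never cheaper than $k_t$, so these plays satisfy

$$\{\theta_i>(m-\varepsilon)/\beta\}\ \cup\ \big(\{\theta_i>m-\varepsilon\}\cap U_t\big). \tag{4}$$

Suppose that $i$ is an upgrade. Plays satisfying the first event are $\varepsilon$-overestimates, so they number $O(\log T)$. By Lemma A.1, $U_t$ occurs at most $T^{1-\rho_i+o_\varepsilon}$ times for large $T$.

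Suppose that $i$ is not an upgrade, and take $x>x_i$. Eventually, whenever $n_i(t)\ge x\log t$, the probability of (4) is at most

$$t^{-x\,d(\mu_i,m/\beta)+o_\varepsilon}+t^{-x\,d(\mu_i,m)-\rho_i+o_\varepsilon}.$$

By (3), this is summable for small $\varepsilon$. So only finitely many plays of $i$ have $n_i(t)\ge x\log t$, and $\limsup_t n_i(t)/\log t\le x$.

*Lower bound.* Let $k$ attain the minimum in $\rho_i$. Consider the following two events.

1. $\theta_i>(m+\varepsilon)/\beta$, and all other scores are typical.
2. $\beta\theta_k\in(m+\varepsilon,m+2\varepsilon)$, $\theta_i>m+2\varepsilon$, and all other scores are typical.

On either event, $\max_{j<i}\theta_j<m+\varepsilon<y_t\le\theta_i$, so $k_t=i$.

For an upgrade, $\mu_i>m+2\varepsilon$, so event 2 eventually has probability at least $t^{-\rho_i-o_\varepsilon}$. Lemma A.1(i) gives $n_i(T)\ge T^{1-\rho_i-o_\varepsilon}$ for large $T$.

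For any other expensive arm, take $0<x<x_i$. Eventually, $n_i(t)\le x\log t$ implies

$$\mathbb P_t(k_t=i)\ge t^{-\min\{x\,d(\mu_i,m/\beta),\ x\,d(\mu_i,m)+\rho_i\}-o_\varepsilon}.$$

The minimum is less than 1 by (3), so Lemma A.1(ii) applies. Letting $\varepsilon\to0$ and $x\to x_i$ proves (a).

Finally, $\rho_i$ is nondecreasing in $i$, because the minimum in (3) runs over fewer arms and $M_{i-1}$ does not decrease. The cheapest upgrade therefore has the largest exponent, which proves (b). ∎

### C.2 Samples of Cheap Arms

*Proof of Theorem 3.2(c).* Upgrades are feasible, so expensive arms contribute $O(\log T)$ to $R^Q_T$. We may assume that $a^*>1$.

Suppose that there is no lone witness. Put $\bar M=\mu_K$ if $a^*=K$, and $\bar M=M$ otherwise. Then $\mu_\dagger<\beta\bar M$. The arm with mean $\bar M$ is $a^*$ or an upgrade, so it has polynomially many samples. By Lemmas A.1 and A.3, its score is eventually typical. Hence eventually $y_t>\beta(\bar M-\varepsilon)>\mu_\dagger+\varepsilon$. Every later play of a cheap arm is an $\varepsilon$-overestimate, and Lemma A.5 applies.

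Suppose that there is a lone witness, so that $M<\mu_\dagger/\beta<\mu_K$. Then

$$\text{every play of a cheap arm is an $\varepsilon$-overestimate or has }\theta_K\le(\mu_\dagger+\varepsilon)/\beta. \tag{5}$$

By part (a), the last event eventually has probability at most $t^{-\sigma+o_\varepsilon}$. Conversely, arm $\dagger$ is played if $\beta\theta_K\in(\mu_\dagger-2\varepsilon,\mu_\dagger-\varepsilon)$ and all other scores are typical. This event eventually has probability at least $t^{-\sigma-o_\varepsilon}$.

Lemmas A.1 and A.5 now give the claim. When $\sigma=1$, the initial sample of arm $\dagger$ suffices for the lower bound. ∎

### C.3 The Remaining Bernoulli Instances

*Proof of Theorem 3.3.* Arms $1,\dots,b$ are sampled infinitely often by Lemma A.7. Since $y_t\le\beta<\mu_b-\varepsilon$, every play of a later arm is an $\varepsilon$-skip of $b$. There are finitely many such plays by Lemma A.6.

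Fix a sample path. Let $Z$ be the maximum of independent draws from the final score laws of the arms after $b$. Because $b<K$, the variable $Z$ has a positive density on $(0,1)$.

Under $\mathbb P_t$, the vector $(\theta_1,\dots,\theta_b,y_t)$ converges in law to $(\mu_1,\dots,\mu_b,Y)$, where $Y=\beta\max\{\mu_b,Z\}$. By genericity, $Y$ has no atom at any mean. Lemma A.1 therefore gives

$$n_i(T)/T\to f_i:=\Pr(M_{i-1}<Y\le\mu_i),\qquad i\le b.$$

If $M_{b-1}>\beta\mu_b$, then $f_b=\Pr(\beta Z>M_{b-1})\in(0,1)$. At least two arms have positive limiting frequency, and one of them is sub-optimal.

Otherwise $b=a^*$ and $f_b=1$. The score of $b$ is then eventually typical, so every later play of a cheap arm is an $\varepsilon$-overestimate. Lemma A.5 completes the proof. ∎

### C.4 Expected Cost and Quality Regret

In this section rewards are Gaussian and $v=1$. For $A,B>0$ and real $s$, we use the identity

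$$(s-A)^2+(s-B)^2-\big(1-\psi(A,B)\big)s^2=\frac{\big((A+B)s-A^2-B^2\big)^2}{A^2+B^2}. \tag{6}$$

If $A\ne B$, the right side vanishes at a point strictly between $A$ and $B$.

**Lemma C.1 (Frequency of deviating scores).** *Fix an arm $k$ and a level $w>\mu^*$ with $\beta w\ge M_{k-1}$. Let $z<w$ and $z\ne\mu_k$. Let $J$ be the closed half-line with endpoint $z$ that does not contain $\mu_k$. Then*

$$\mathbb E\,\#\{t\le T:\theta_k(t)\in J\}\le T^{\psi(w-\mu_k,\,w-z)+o(1)}.$$

*Proof.* Put $w'=w+\varepsilon/\beta$. Every round with $\theta_k>w'$ is an $\varepsilon$-overestimate. Indeed, if $k_t<k$ then $\theta_{k_t}\ge\beta\theta_k>M_{k-1}+\varepsilon$. If $k_t\ge k$ then $\theta_{k_t}\ge\theta_k>\mu^*+\varepsilon$.

Let $H_n=\mathbb E_0\#\{t\le T:n_k(t)=n\}$ and $q_n=\Pi_{k,n}((w',\infty))$. Lemma A.5 gives $H_nq_n\le W$, and clearly $H_n\le T$. Put $\psi'=\psi(w'-\mu_k,w'-z)<1$ and fix $\gamma\in(\psi',1)$. Then $H_n\le T^\gamma(W/q_n)^{1-\gamma}$. The expectation in the lemma is therefore at most

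$$T\,\mathbb P(W>\log^2T)+T^\gamma\log^2T\sum_{n\ge1}\mathbb E\big[q_n^{\gamma-1}\Pi_{k,n}(J)\big].$$

It suffices to show that the series converges, and then to let $\gamma\downarrow\psi'$ and $\varepsilon\downarrow0$.

Define $F(u)=(u-\mu_k)^2+\operatorname{dist}(u,J)^2$. We claim that

$$F(u)\ge(1-\psi')\big((w'-u)^+\big)^2. \tag{7}$$

Outside the interior of $J$, this follows from (6) with $s=w'-u$. On $J\cap(-\infty,w')$, the ratio $|u-\mu_k|/(w'-u)$ is smallest at $u=z$, where (7) has just been shown. For $u\ge w'$ the claim is trivial.

Choose $\eta>0$ such that $\lambda=(1+\eta)(1-\gamma)/(1-\psi')<1$. When $\hat\mu_{k,n}=u$, Gaussian tail bounds give

$$q_n^{-1}\le C_\eta\, e^{(1+\eta)n((w'-u)^+)^2/2},\qquad\Pi_{k,n}(J)\le e^{-n\operatorname{dist}(u,J)^2/2}.$$

Integrate against the $N(\mu_k,1/n)$ density and use (7). The $n$th term of the series is at most $C\sqrt n\int e^{-(1-\lambda)nF(u)/2}\,du$. Since $F(u)\ge\frac12(u-\mu_k)^2+\frac14(z-\mu_k)^2$, this decays exponentially in $n$. ∎

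*Proof of Theorem 3.4.*

*Part (a).* If $k_t\ne a^*$, some score is not typical. Apply Lemma C.1 to each arm with $w=\mu^*/\beta$ and $z=\mu_k\pm\varepsilon$. Each resulting exponent is less than 1.

*Upper bounds in (b) and (c).* Consider a play of an expensive arm $i$ that is not an $\varepsilon$-skip of the arm with mean $m=M_{i-1}$. It satisfies (4). If $i$ is not an upgrade, the play is an $\varepsilon$-overestimate: either $\mu_i<m$, or $i=K$ and $U_t$ is empty. Lemmas A.5 and A.6 then give $\mathbb En_i(T)=O(\log T)$.

If $i$ is an upgrade, the play is an $\varepsilon$-overestimate or has $\theta_k>(\mu_{a^*}-\varepsilon)/\beta$ for some $k>r$. Apply Lemma C.1 with $w=M_{k-1}/\beta$ and $z=(\mu_{a^*}-\varepsilon)/\beta$, and let $\varepsilon\to0$. Since $\psi$ is invariant under scaling, this gives the upper bound in (b).

The function $\psi(A,B)$ decreases in $A/B\ge1$. For $\psi_k$, this ratio equals

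$$1+\frac{\mu_{a^*}-\beta\mu_k}{M_{k-1}-\mu_{a^*}}.$$

It is smallest at $k=K$ when $\mu_K=\max_{k>r}\mu_k$, as claimed.

The upper bound in (c) follows from (5), Lemma A.5, and Lemma C.1 with $k=K$, $w=M/\beta$ and $z=(\mu_\dagger+\varepsilon)/\beta$.

*Lower bounds in (b) and (c).* Put $w=M/\beta$. Take $(j,z)=(r,\mu_{a^*}/\beta)$ in (b), and $(j,z)=(\dagger,\mu_\dagger/\beta)$ in (c).

Obtain $\mu'$ by moving $\mu_K$ to a point $u$ strictly between $\mu_K$ and $z$. This preserves $a^*$, $M$, the upgrades and, in (c), the lone witness. For all but finitely many $u$, the new instance is generic. Under $\mu'$, Sections C.1 and C.2 give, almost surely,

$$\frac{n_K(T)}{\log T}\to\frac2{(w-u)^2},\qquad n_j(T)\ge T^{1-(u-z)^2/(w-u)^2-o(1)}.$$

By Lemma A.2,

$$\liminf_{T\to\infty}\frac{\log\mathbb E_\mu n_j(T)}{\log T}\ge1-\frac{(u-z)^2+(u-\mu_K)^2}{(w-u)^2}.$$

By (6) with $s=w-u$, the supremum of the right side over the admissible $u$ is $\psi(w-\mu_K,w-z)$. This is the stated exponent in both cases.

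*Part (d).* The exponents in (b) and (c) are positive, so the condition is necessary.

Suppose that there is neither an upgrade nor a lone witness. Only cheap arms remain to be bounded. If there are any, then $\mu_\dagger<\beta\mu_{a^*}$. Put $s=\mu_{a^*}-\varepsilon$, with $\varepsilon$ so small that $\beta s>\mu_\dagger+\varepsilon$.

Let $B_t$ be the event that a cheap arm is played and the round is not an $\varepsilon$-overestimate. On $B_t$ we have $y_t<\beta s$, so every score is below $s$.

If instead $\theta_{a^*}\ge s$ and every other score is below $s$, then $\mu_\dagger+\varepsilon<y_t\le\theta_{a^*}$. In that case the round is a play of $a^*$ or an $\varepsilon$-overestimate on a cheap arm. With $p=\mathbb P_t(\theta_{a^*}\ge s)$, independence gives

$$\mathbb P_t(B_t)\le\frac{1-p}p\Big[\mathbb P_t(k_t=a^*)+\mathbb P_t\big(k_t<a^*,\ \theta_{k_t}>\mu_{k_t}+\varepsilon\big)\Big].$$

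Since $(1-p)/p\le G_{a^*}$, summing yields

$$\mathbb E_0\sum_{t\le T}\mathbf 1_{B_t}\le G_{a^*}\Big(1+\sum_{\ell<a^*}W_\ell\Big).$$

The two factors depend on the rewards of different arms, so they are independent. By Lemmas A.5 and A.6, their product has expectation $O(\log T)$. The other plays of cheap arms are $\varepsilon$-overestimates, which Lemma A.5 bounds. ∎

### C.5 Bayesian Cost Regret

*Proof of Theorem 3.5.* Count the prior mean $m_0$ as each arm's first observation. The posterior is then $N(\hat\mu_{k,n},1/n)$, with

$$\hat\mu_{k,n}=\mu_k+\frac{m_0-\mu_k+S_{k,n-1}}n .$$

Here the $S_{k,\cdot}$ are independent standard Gaussian random walks, independent of $\mu$. The conditional bounds $W_i$ and $G_j$ of Lemmas A.5 and A.6 remain valid. After averaging over the prior, $\hat\mu_{k,n}-\mu_k\sim N(0,1/n)$, so again $\mathbb EW=O(\log T)$.

Take $T$ large. Constants below do not depend on $T$. Put $L=\log T$ and

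$$H=1+|m_0|+\|\mu\|_\infty,\qquad V_\lambda=\max_k\sup_{n\ge0}\frac{|S_{k,n}|}{\sqrt\lambda+n/\sqrt\lambda},\qquad \Gamma=\frac{2H(1+V_1)}\beta .$$

The exponential martingale inequality gives $\mathbb P(V_\lambda>s)\le2Ke^{-2s^2}$ for every $\lambda>0$.

*Rounds with few samples.* Call round $t$ *early* if $n_k(t)\le L/\Gamma^2$ for some $k$. We have $H/\beta-\hat\mu_{k,n}\le\Gamma$ for all $n$. In an early round, therefore,

$$\mathbb P_t(\theta_k>H/\beta)\ge\bar\Phi(\sqrt L)\ge T^{-2/3}.$$

A score above $H/\beta$ forces a 1-overestimate. Thus the $\mathbb E_0$-expected number of early rounds is at most $T^{2/3}W$, with $W$ taken at $\varepsilon=1$. In every other round, all arms satisfy

$$|\hat\mu_{k,n_k(t)}-\mu_k|\le\frac{\Gamma^2(H+2V_L)}{\sqrt L}. \tag{8}$$

*Upper bound.* Let $Z_t$ be the standard normal vector that generates the scores in round $t$. If the round is not early, (8) gives

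$$\|\theta(t)-\mu\|_\infty\le\frac{CH^3Y_t}{\sqrt L},\qquad Y_t=(1+V_1)^2(1+V_L+\|Z_t\|_\infty).$$

The variable $Y_t$ is independent of $\mu$, and its mean is bounded uniformly in $t$ and $T$.

Let $D=\min_{i\ne j}|\mu_i-g(\mu_j)|$. Since $g$ is 1-Lipschitz, $k_t\ne a^*$ implies $D\le2\|\theta(t)-\mu\|_\infty$. We also have

$$\mathbb P(D\le sH^3)\le Cs\qquad(s>0).$$

To see this, note that the part of the event with $j\le H<j+1$ has Lebesgue measure $O(sj^{K+2})$. The prior density there has Gaussian decay in $j$, so we can sum over $j$.

Conditioning on $Y_t$, the probability that round $t$ is sub-optimal and not early is $O(L^{-1/2})$. Hence

$$\mathbb ER^C_T=O\big(T^{2/3}L+T/\sqrt L\big)=O\big(T/\sqrt L\big).$$

*Lower bound.* Fix $\varepsilon>0$ with $\beta(1+2\varepsilon)<1-2\varepsilon$. Restrict the means to

$$\mu_K\in[1,1+\varepsilon],\qquad\mu_2,\dots,\mu_{K-1}\in[1-\varepsilon,1],\qquad0\le\mu_1-\beta\mu_K\le L^{-1/2}.$$

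This set has prior probability $\Omega(L^{-1/2})$, and $a^*=1$ on it.

Also restrict the noise to the event that $V_L\le s$ and $|S_{k,n}|\le sn^{2/3}$ for all $k,n$. For a large constant $s$, this event has probability at least $1/2$, and it is independent of $\mu$.

Under these restrictions, $H$ and $\Gamma$ are uniformly bounded, and $|\hat\mu_{k,n}-\mu_k|\le Cn^{-1/3}$. Consequently $G_{K-1}=O(1)$ and $W=O(L)$, uniformly.

A play of arm $K$ that is not an $\varepsilon$-skip of arm $K-1$ satisfies

$$\beta\theta_K=y_t>1-2\varepsilon>\beta(\mu_K+\varepsilon),$$

so it is an $\varepsilon$-overestimate. Hence $\mathbb E_0n_K(T)\le C_1L$ for a constant $C_1$.

Call a round *good* if it is not early and $n_K(t)\le4C_1L$. By Markov's inequality and the bound on early rounds, the $\mathbb E_0$-expected number of good rounds is at least $T/2$.

In a good round, (8) gives $\hat\mu_1>0$ and $\hat\mu_1/\beta-\hat\mu_K\le C_2/\sqrt L$. Therefore

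$$\mathbb P_t(k_t>1)\ge\mathbb P_t(\theta_1\le\hat\mu_1)\,\mathbb P_t(\beta\theta_K>\hat\mu_1)\ge\tfrac12\bar\Phi\big(2C_2\sqrt{C_1}\big)>0.$$

Each round with $k_t>1$ adds at least $c_2-c_1$ to the cost regret. The conditional cost regret is thus $\Omega(T)$ on an event of probability $\Omega(L^{-1/2})$, which proves the lower bound. ∎
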